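# Detection Limits for Wasserstein Regression of Heterogeneous Covariance Matrices with Common Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that each of $n$ individuals contributes $m$ cells from a centered $d$-variate Gaussian distribution. The individual covariance matrices share unknown eigenvectors and have eigenvalues in $[1/2,2]$. This paper asks how small a Wasserstein regression sum of squares can be distinguished from zero when individuals may differ under the null hypothesis. For paired designs with bounded leverage, large $n$ and $d$, and $nm\ge d$, every test needs a separation of order at least $d/m+d^2/m^2$. The same bound holds for permutation tests without pairing. A test based on exhaustive search attains this order when $n\ge d^2L^4$ and $m$ exceeds a constant multiple of $L=\log(nmd)$. In that regime, order $d$ cells per individual are necessary and sufficient for the separation $d/m$, despite the shared eigenvectors. For two equal groups with $m\le d^{1-\gamma}$, where $\gamma>0$ is fixed, and $n,d\to\infty$, the smallest detectable effect per individual and gene tends to zero if and only if $nm/d\to\infty$.

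*Some key words:* Common principal components, Fréchet regression, minimax testing, moment matching, Wasserstein distance.

## 1. Introduction

In a population-scale single cell study, the co-expression network of an individual is seen only through the cells sampled from that individual. Such a study has two sample sizes, the number $n$ of individuals and the number $m$ of cells per individual. For a rare cell type or a large pathway, $m$ can be well below the number $d$ of genes. It is therefore useful to know how far a large cohort can make up for a shortage of cells.

Auddy et al. (2024) test for an association between covariance matrices and covariates, using the Fréchet regression of Petersen & Müller (2019) and the Wasserstein F-statistic of Petersen et al. (2021). They assume common eigenvectors, as in Flury (1984), and estimate them from the pooled cells. Their Remark 2 identifies the benefit: the approximation to the null distribution requires $nm\gg d$ rather than $m\gg d$.

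Their §3.1 formulates the null hypothesis as constancy of the regression function. Their null distribution is derived in the special case where all individuals have the same covariance matrix. This paper determines limits on any extension to individuals who differ for reasons unrelated to the covariates.

We show that heterogeneity brings back a requirement on $m$ itself. For paired designs with bounded leverage, large $n$ and $d$, and $nm\ge d$, no valid test detects all effects below a constant multiple of $d/m+d^2/m^2$. The second term disappears if the eigenvectors are known. It also disappears if the covariance matrices are regressed in the Euclidean metric. We construct a test that matches the lower bound when, up to logarithmic factors, $n$ exceeds $d^2$ and $m$ exceeds a constant. For two groups with $m\le d^{1-\gamma}$, we also show that $nm\gg d$ is the exact condition for the weaker goal of detecting every effect of fixed size per gene.

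Xu & Li (2024, 2025) develop Wasserstein tests without common eigenvectors. Their theory treats the matrices as observed and the dimension as fixed, and they study estimated matrices by simulation. Cai & Ma (2013) obtain the minimax Frobenius separation for testing one covariance matrix, which corresponds to our term $d/m$, and Li & Chen (2012) give a two-sample test. Recovery of a shared basis or subspace is studied by Auddy & Yuan (2023) and Agterberg (2026). The latter uses a shared random direction with individual random signs, as one of our priors does. Spectral functionals of a single covariance matrix are treated by Kong & Valiant (2017) and Koltchinskii (2024), and Fanizza et al. (2026) use moment matching under Haar rotations for quantum spectra. We know of no earlier minimax bounds for the testing problem considered here.

Our lower bounds combine moment matching (Lepski et al., 1999; Cai & Low, 2011) with the likelihood ratio of a uniformly oriented spike (Onatski et al., 2013). Our upper bound estimates the two factors of a quadratic remainder on separate samples, as in Newey & Robins (2018).

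## 2. Wasserstein Regression with Heterogeneous Individuals

### 2.1. *Model and notation*

We observe independent vectors
$$Y_{ij}\sim N_d(0,\Sigma_i),\qquad \Sigma_i=U\Lambda_iU^\top\qquad(i=1,\ldots,n;\ j=1,\ldots,m).$$
Here $U=(u_1,\ldots,u_d)$ is an unknown orthogonal matrix, and each $\Lambda_i$ is diagonal with unknown entries in $[1/2,2]$. Let $\Theta$ be the set of such tuples $(\Sigma_1,\ldots,\Sigma_n)$. Put $N=nm$ and $L=\log(Nd)$.

The covariates $X_i\in\mathbb R^p$ are fixed, with nonsingular $\widehat\Sigma_X=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^\top$. Let $z_i=n^{-1/2}\widehat\Sigma_X^{-1/2}(X_i-\bar X)$, so that $\sum_iz_i=0$ and $\sum_iz_iz_i^\top=I_p$. Throughout, we assume bounded leverage:
$$\max_i n\|z_i\|^2\le K. \tag{1}$$
This implies $p\le K$. A design is *paired* if $n$ is even and $X_{2j-1}=X_{2j}$ for all $j$. The *two-group design* is the paired design in which a scalar covariate takes each of two values $n/2$ times.

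For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm and $\langle A,B\rangle=\operatorname{trace}(A^\top B)$. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. We fix $\alpha\in(0,1/2)$. Positive constants $c,C$ may change between occurrences and, unless stated otherwise, depend only on $\alpha$ and $K$.

### 2.2. *The testing problem*

With common eigenvectors, the regression of Auddy et al. (2024) is least squares regression of $\Sigma_i^{1/2}$ on $X_i$. We take the formula in their Theorem 1 as the definition of the effect size:
$$F_*=\sum_{s=1}^p\Big\|\sum_{i=1}^nz_{is}\Sigma_i^{1/2}\Big\|_{\rm F}^2. \tag{2}$$
It lies in $[0,2nd]$. In the two-group design, $4F_*/n$ is the squared Wasserstein distance between the two group barycenters. The regression function is constant exactly when
$$H_0:\ F_*=0.$$

The minimax separation $\rho^*$ is the infimum of those $\rho>0$ for which some test has level $\alpha$ on $\Theta\cap\{F_*=0\}$ and power at least $1-\alpha$ on $\Theta\cap\{F_*\ge\rho\}$.

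## 3. Lower Bounds for Tests of No Effects

### 3.1. *Main results*

THEOREM 1. *Fix $\kappa\in(0,1)$. There are $c,C>0$, depending only on $\kappa$ and $K$, such that the following holds when $\min(n,d)\ge C$ and $N\ge d$. Suppose that either*

*(i) the design is paired and a test has level $\alpha$ under $H_0$; or*

*(ii) a test has level $\alpha$ whenever $U$ is fixed and $\Lambda_1,\ldots,\Lambda_n$ are drawn independently from a common distribution.*

*Then the test has power at most $\alpha+\kappa$ at some point of $\Theta$ with*
$$F_*\ge c\left(\frac dm+\frac{d^2}{m^2}\right).$$

When there are fewer individuals than genes, a larger obstruction appears.

THEOREM 2. *Fix $\kappa,\gamma\in(0,1)$ and consider the two-group design with $m\le d^{1-\gamma}$. There are $c,C>0$, depending only on $\kappa$ and $\gamma$, such that if $\min(n,d)\ge C$, every level $\alpha$ test of $H_0$ has power at most $\alpha+\kappa$ at some point of $\Theta$ with*
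$$F_*\ge c\,nd\,\min\left(1,\frac{d^2}{N^2}\right).$$

Taking $\kappa<1-2\alpha$ turns Theorem 1(i) and Theorem 2 into lower bounds on $\rho^*$.

*Remark 1.* (Permutation tests) Case (ii) covers every test calibrated by permuting individuals, whatever its statistic. The bound therefore persists when validity is required only for responses that are independent of the covariates.

*Remark 2.* (Two benchmarks) Let $m\ge2$. If $U$ is known, a separation of order $d^{1/2}/m$ suffices. If $\Sigma_i^{1/2}$ is replaced by $\Sigma_i$ in (2), order $d/m$ suffices with $U$ unknown. Both facts are verified after the proof of Theorem 3. The term $d^2/m^2$ thus comes from the square root and the unknown eigenvectors together.

### 3.2. *Replacing one eigenvector at a time*

The least favorable examples perturb many eigenvalues of every individual. We avoid computing their joint likelihood by changing the prior along one eigenvector at a time.

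Call a random vector $a\in[-\epsilon,\epsilon]^n$ a *block vector with parameters $(B,n_0,\epsilon)$* if it vanishes outside $B$ fixed disjoint blocks of $n_0$ coordinates and, conditionally on some auxiliary variable, the blocks are independent and every coordinate has mean zero.

PROPOSITION 1. *Let $a^{(0)}$ and $a^{(1)}$ be block vectors with parameters $(B,n_0,\epsilon)$, where $\epsilon\le1/2$. Suppose that their joint moments of total degree less than $k$ agree, and that $\theta=n_0m\epsilon^2$ satisfies $B\min(\theta,\theta^2)\le d/16$. For $1\le r\le d/2$ and $h=0,1$, let $P_h$ be the distribution of the data when*
$$\Sigma_i=I+\sum_{l=1}^ra_{il}u_lu_l^\top,$$
*where $U$ is Haar distributed and $a_{\cdot1},\ldots,a_{\cdot r}$ are independent copies of $a^{(h)}$, independent of $U$. Then*
$$\operatorname{TV}(P_0,P_1)\le C_k\,r\left(\frac{1+\theta B^{1/2}}d\right)^{k/2}.$$

For the term $d^2/m^2$, we let the covariate change the spread of an eigenvalue across individuals while leaving its mean equal to one. Concavity of the square root turns this into a change in the Wasserstein barycenter. The sign of the change is randomized separately for each eigenvector, which makes the first three moments agree with those under the null hypothesis.

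## 4. Tests of No Effects with Unknown Common Eigenvectors

### 4.1. *Estimating a square root in an arbitrary basis*

In the paired example just described, $n^{-1}\sum_i\Sigma_i=I$, so the pooled covariance matrix does not identify $U$. We instead construct, for each candidate basis, an estimator of $\Sigma_i^{1/2}$ whose bias is positive semidefinite. Candidate bases can then be compared without knowing the target.

Let $b=\lfloor m/9\rfloor\ge8$, and let $\beta$ be $b/2$ times a $\operatorname{Beta}(1,b/2-1)$ variable. Fix a smooth function $\tau:[0,\infty)\to[1/8,8]$ that is the identity on $[1/4,4]$ and is constant on $[8,\infty)$. For $u>0$, define
$$\varphi_u(s)=\mathbb E\exp(-u^2s\beta),\qquad f_u=\varphi_u\circ\tau.$$

Let $S_i,S_i',S_i''$ be the averages of $Y_{ij}Y_{ij}^\top$ over three disjoint batches of $b$ cells. For an orthogonal matrix $V=(v_1,\ldots,v_d)$, put
$$G'_{iu}=\sum_kf_u(v_k^\top S_i'v_k)v_kv_k^\top,$$
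and define $G''_{iu}$ from $S_i''$ in the same way. Let $\widehat T_i(V)$ be the symmetric part of
$$\frac2\pi\int_0^\infty\left\{G'_{iu}S_iG''_{iu}+u^{-2}(I-G'_{iu})(I-G''_{iu})\right\}du. \tag{3}$$

PROPOSITION 2. *For every orthogonal $V$, we have $\mathbb E\widehat T_i(V)=\Sigma_i^{1/2}+R_i(V)$, where*
$$R_i(V)\succeq0,\qquad \|R_i(V)\|\le C(\|V-U\|+e^{-cm})^2.$$
*Moreover, $\operatorname{Var}\langle A,\widehat T_i(V)\rangle\le C\|A\|_{\rm F}^2/m$ for every matrix $A$.*

### 4.2. *Choice of basis and the test statistic*

Let $J=\lceil\log_2(Nd)\rceil+1$. For $0\le j\le J$, fix a $2^{1-j}$-net $\mathcal V_j$ of the orthogonal group in operator norm, and write $\mathcal V=\mathcal V_J$. Let $\mathcal A$ be a $1/2$-net of $\{A\succeq0:\|A\|_{\rm F}=1\}$ in Frobenius norm. By the volume bound, the nets can be chosen inside these sets with $|\mathcal V_j|\le(1+2^j)^{d^2}$ and $|\mathcal A|\le5^{d^2}$.

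The statistic is computed as follows.

1. Divide the cells of each individual into nine batches of size $b$, discarding any remainder. Form three independent versions $\widehat T_i^{(1)},\widehat T_i^{(2)},\widehat T_i^{(3)}$ of the estimator.
2. With $\bar T(V)=n^{-1}\sum_i\widehat T_i^{(1)}(V)$, choose
$$\widehat V\in\operatorname*{argmin}_{V\in\mathcal V}\ \max_{W\in\mathcal V,\ A\in\mathcal A}\langle A,\bar T(V)-\bar T(W)\rangle. \tag{4}$$
3. Compute
$$\widehat F=\sum_{s=1}^p\Big\langle\sum_iz_{is}\widehat T_i^{(2)}(\widehat V),\ \sum_iz_{is}\widehat T_i^{(3)}(\widehat V)\Big\rangle.$$

THEOREM 3. *There are constants $C_0,C_1$ such that, if $m\ge C_0L$, then at every point of $\Theta$, with probability at least $1-\alpha$,*
$$\frac{F_*}4-C_1\rho_0\le\widehat F\le3F_*+C_1\rho_0,\qquad \rho_0=\frac dm+\frac{d^2}{m^2}+\frac{d^4L^4}{nm^2}.$$
*The test that rejects when $\widehat F>C_1\rho_0$ therefore has level $\alpha$, and has power at least $1-\alpha$ when $F_*>8C_1\rho_0$.*

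No gap between eigenvalues is assumed. Theorems 1 and 3 together give the minimax order, with no logarithmic loss.

COROLLARY 1. *For a paired design with $d\ge C$, $m\ge C_0L$ and $n\ge d^2L^4$,*
$$c\left(\frac dm+\frac{d^2}{m^2}\right)\le\rho^*\le C\left(\frac dm+\frac{d^2}{m^2}\right).$$

*Remark 3.* (Allocation of cells) In this regime, the smallest detectable squared distance between two group barycenters has order $(d/N)(1+d/m)$. At a fixed total number of cells, it improves in proportion to $m$ until $m$ is of order $d$, and then levels off.

### 4.3. *The role of the pooled sample size*

A simpler statistic gives a weaker bound that holds even with one cell per individual. Let
$$\widehat h_i(v)=\frac{(\pi/2)^{1/2}}m\sum_j|v^\top Y_{ij}|.$$
Let $\tilde V$ minimize $\sum_{i,k}\widehat h_i(v_k)$ over orthogonal matrices, a criterion used in dictionary learning (Bai et al., 2019). Define $\tilde F=\sum_{s,k}\{\sum_iz_{is}\widehat h_i(\tilde v_k)\}^2$.

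THEOREM 4. *If $N\ge d$, then at every point of $\Theta$, with probability at least $1-\alpha$,*
$$(\tilde F^{1/2}-F_*^{1/2})^2\le Cnd\,(d/N)^{1/2}.$$
*Consequently $\rho^*\le Cnd\,(d/N)^{1/2}$.*

Combining this with Theorem 2 gives an exact threshold.

COROLLARY 2. *Consider two-group designs with $n,d\to\infty$ and $1\le m\le d^{1-\gamma}$, for fixed $\gamma\in(0,1)$. Then $\rho^*/(nd)\to0$ if and only if $N/d\to\infty$.*

## 5. Discussion

The two corollaries separate the roles of the sample sizes. In their respective regimes, the ratio $N/d$ decides whether all effects of fixed size per gene can be detected, and the ratio $m/d$ decides whether the separation $d/m$ is attainable.

Several questions remain. Our bounds do not determine the order of $\rho^*$ in general when $n<d^2L^4$ or $m<C_0L$. The search in (4) takes exponential time and its threshold involves unspecified constants, so the test establishes attainability rather than a practical procedure. Finally, the lower bounds are worst-case statements in which the pooled covariance matrix is uninformative about $U$. Well separated pooled eigenvalues can make the problem easier.

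## 6. Appendix - Proofs

*Proof of Proposition 1.* Pass from $P_0$ to $P_1$ in $r$ steps, changing the distribution of $a_{\cdot l}$ at step $l$. At that step, condition on the other $r-1$ pairs $(u_{l'},a_{\cdot l'})$. The projections of the data on these directions have the same distribution before and after the change. They are independent of the projections on the orthogonal complement, in which $u_l$ is uniform. It therefore suffices to treat $r=1$ in dimension $d'=d-r+1\ge d/2$, and to multiply the resulting bound by $r$.

Consider the densities of $N(0,I+auu^\top)$ and $N(0,I+\tilde a\tilde u\tilde u^\top)$ relative to $N(0,I)$. A Gaussian integral shows that their inner product in $L^2\{N(0,I)\}$ is $\{1-a\tilde a(u^\top\tilde u)^2\}^{-1/2}$. Expand over multi-indices $\nu$:
$$\prod_i(1-ta_i\tilde a_i)^{-m/2}=\sum_\nu w_\nu t^{|\nu|}a^\nu\tilde a^\nu,\qquad w_\nu>0.$$
Write $\mu_{h\nu}=\mathbb E\{(a^{(h)})^\nu\}$ and $\Phi_h(t)=\sum_\nu w_\nu\mu_{h\nu}^2t^{|\nu|}$. Let $T=(u^\top\tilde u)^2$ for independent uniform unit vectors in $\mathbb R^{d'}$. By the Cauchy–Schwarz inequality and the matching of moments, the total variation distance $\delta$ for one step satisfies
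$$4\delta^2\le\sum_{|\nu|\ge k}w_\nu(\mu_{0\nu}-\mu_{1\nu})^2\,\mathbb ET^{|\nu|}\le2\sum_{h=0}^1\mathbb E\left[(T/t_0)^k\,\Phi_h\{\max(T,t_0)\}\right] \tag{5}$$
for every $t_0\in(0,1]$.

Now $\Phi_h(t)$ is the expectation of the product above for two independent copies of $a^{(h)}$. Condition on their auxiliary variables and put $x=t\epsilon^2\le1/4$. Each $ta_i\tilde a_i$ has mean zero and lies in $[-x,x]$. By Hölder's inequality and convexity, one block contributes a factor of at most
$$\tfrac12\{(1-x)^{-n_0m/2}+(1+x)^{-n_0m/2}\}=(1-x^2)^{-n_0m/4}\cosh\left(\tfrac12n_0m\operatorname{artanh}x\right).$$
The left side is at most $e^{\theta t}$, and the right side is at most $e^{\theta^2t^2}$. Hence $\Phi_h(t)\le e^{dt/16}$ on $[0,1]$, and $\Phi_h(t_0)\le e$ for $t_0=(1+\theta B^{1/2})^{-1}$.

Every moment of $T$ is at most the corresponding moment of $Z^2/d'$, where $Z\sim N(0,1)$. Therefore
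$$\mathbb E(T^ke^{dT/16})\le\mathbb E\{(Z^2/d')^ke^{Z^2/8}\}\le C_kd^{-k}.$$
Substitution in (5) gives $\delta\le C_k(dt_0)^{-k/2}$. □

*Proof of Theorem 1.* For the priors of Proposition 1,
$$F_*=\sum_{l=1}^r\sum_{s=1}^p\Big\{\sum_iz_{is}(1+a_{il})^{1/2}\Big\}^2. \tag{6}$$
By (1), $\sum_i|z_{i1}|\ge(n/K)^{1/2}$. The positive and negative $z_{i1}$ each contribute half of this sum. Below, $\omega,\zeta,\zeta_1,\zeta_2,\ldots$ are independent uniform signs. It suffices to obtain each of the two terms separately.

For the term $d/m$, take $a^{(0)}=0$ and $a_i^{(1)}=\epsilon\zeta\operatorname{sign}(z_{i1})$, with $\epsilon^2=1/(4N)$. Proposition 1 applies with $B=1$, $n_0=n$, $\theta=1/4$ and $k=2$. It gives $\operatorname{TV}(P_0,P_1)\le Cr/d\le\kappa$ for $r=\lfloor cd\rfloor$. Under the null prior every $\Sigma_i$ equals $I$, so the rejection probability is at most $\alpha$ in both cases. The average power under the other prior is then at most $\alpha+\kappa$, while (6) gives $F_*\ge crn\epsilon^2\ge cd/m$.

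For the term $d^2/m^2$, put $n_*=\min(n,d)$ and
$$\epsilon^2=\frac d{16m(nn_*)^{1/2}}\le\frac1{16}.$$
In case (i), define the coordinates of the $j$th pair by
$$(a^{(0)}_{2j-1},a^{(0)}_{2j})=\frac{\epsilon\zeta_j}{\sqrt2}(1,-1),\qquad
(a^{(1)}_{2j-1},a^{(1)}_{2j})=\frac{\epsilon\zeta_j}{\sqrt2}\{1+\omega\operatorname{sign}(z_{2j,1})\}^{1/2}(1,-1).$$
Moments of odd total degree vanish, and second moments agree after averaging over $\omega$. We may therefore take $k=4$, $B=n/2$ and $\theta=2m\epsilon^2$.

If $n\ge d$, then $B\theta^2=d/128$. If $n<d$, then $B\theta=d/16$. In both cases $(1+\theta B^{1/2})/d\le2n_*^{-1/2}$. Thus $\operatorname{TV}(P_0,P_1)\le Cr/n_*\le\kappa/2$ for $r=\lfloor cn_*\rfloor$.

Under the null prior, the sum of $(1+a_i)^{1/2}$ is the same for every pair, so $F_*=0$ exactly. Under the alternative prior,
$$\Big|\sum_iz_{i1}(1+a_i)^{1/2}\Big|=\frac{2-(1+\epsilon)^{1/2}-(1-\epsilon)^{1/2}}4\sum_i|z_{i1}|\ge cn^{1/2}\epsilon^2. \tag{7}$$
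Hence $F_*\ge crn\epsilon^4\ge cd^2/m^2$.

In case (ii), use instead
$$a_i^{(0)}=\epsilon\zeta_i/\sqrt2,\qquad a_i^{(1)}=\epsilon\zeta_i\{1+\omega\operatorname{sign}(z_{i1})\}^{1/2}/\sqrt2.$$
Now $B=n$ and $\theta=m\epsilon^2$, and the same total variation bound holds. Under the null prior, the $\Lambda_i$ are independent and identically distributed given $U$. Under the alternative prior, given $\omega$, the sum $\sum_iz_{i1}(1+a_i)^{1/2}$ is symmetric about a mean whose absolute value is the quantity in (7). It is therefore at least that large in absolute value with probability at least $1/2$.

By Hoeffding's inequality, this happens for at least $r/4$ directions with probability at least $1-e^{-r/8}$. Some point with $F_*\ge cd^2/m^2$ thus has power at most $(\alpha+\kappa/2)/(1-e^{-r/8})$. This is at most $\alpha+\kappa$ when $n_*$ is large. □

*Proof of Theorem 2.* Let $k=\lceil4/\gamma\rceil$. On a block of $k$ individuals from the same group, put
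$$a_j=\tfrac12\cos\{\phi+2\pi(j+\iota)/k\}\qquad(j=1,\ldots,k),$$
where $\iota$ is uniform on $\{1,\ldots,k\}$. Each coordinate has mean zero. A polynomial of degree less than $k$ in these coordinates is a trigonometric polynomial of degree less than $k$ in $\phi+2\pi\iota/k$. Its expectation therefore does not depend on $\phi$.

The sum $\psi(\phi)=\sum_j(1+a_j)^{1/2}$ does not depend on $\iota$. It is not constant in $\phi$. Indeed, its $k$th Fourier coefficient is $k$ times that of $\sum_l\binom{1/2}{l}2^{-l}\cos^l\phi$. Only $l=k,k+2,\ldots$ contribute, and their contributions are nonzero and have the same sign. Choose $\phi_0,\phi_1$ with $\psi(\phi_0)\ne\psi(\phi_1)$.

Place $B/2$ independent blocks in each group, where
$$B=2\left\lfloor\min\left(\frac n{2k},\frac d{8km}\right)\right\rfloor.$$
Since $d/m\ge d^\gamma$, we have $B\ge2$ for large $n$ and $d$. The null prior uses $\phi_0$ in both groups, so that $F_*=0$. The alternative prior uses $\phi_0$ in one group and $\phi_1$ in the other. Since $z_i=\pm n^{-1/2}$, it has
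$$F_*=\frac{rB^2}{4n}\{\psi(\phi_0)-\psi(\phi_1)\}^2.$$

Here $\theta=km/4$ and $B\theta\le d/16$. Proposition 1 gives $\operatorname{TV}(P_0,P_1)\le C_kr(m/d)^{k/4}\le C_kr/d$. Taking $r=\lfloor cd\rfloor$ completes the proof. □

The remaining proofs use the following standard inequalities (Boucheron et al., 2013; Rudelson & Vershynin, 2013). Let $Z$ be a standard Gaussian vector and $q\ge2$.

- A $\lambda$-Lipschitz function satisfies $\|f(Z)-\mathbb Ef(Z)\|_q\le C\lambda q^{1/2}$, and the Poincaré inequality states that $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$.
- The Hanson–Wright inequality states that $\|Z^\top AZ-\operatorname{trace}A\|_q\le C(q^{1/2}\|A\|_{\rm F}+q\|A\|)$.
- If independent centered variables satisfy $\mathbb E|W_i|^k\le\delta\,k!\,\sigma^k$ for all $k\ge2$, Bernstein's inequality gives $|n^{-1}\sum_iW_i|\le C\sigma\{(\delta q/n)^{1/2}+q/n\}$ with probability at least $1-2e^{-q}$.

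*Proof of Proposition 2.* Put $g_u(x)=(1+u^2x)^{-1}$ and $\ell_u=u^2/(1+u^2)^2$. Then $\int_0^\infty\ell_u\,du<\infty$ and $x^{1/2}=(2/\pi)\int_0^\infty xg_u(x)\,du$.

We first record properties of $f_u$. Since $b\ge8$, the density of $\beta$ at $t$ is at most $e^{-t/2}$. Hence
$$|\varphi_u^{(j)}(s)|\le j!\,u^{2j}(u^2s+1/2)^{-j-1}\qquad(j\ge0). \tag{8}$$
It follows that $0\le f_u\le C/(1+u^2)$. It also follows that $|f_u'|$ and the oscillation of $f_u$ are at most $C\ell_u$, as are the norms of the gradient and Hessian of $y\mapsto f_u(\|y\|^2)$ on $\mathbb R^b$. Since $0\le1-f_u\le Cu^2$, the integral (3) converges.

Let $s\sim x\chi_b^2/b$ with $x\in[1/2,2]$, independently of $\beta$. Then $s\beta$ is exponential with mean $x$, so $\mathbb E\varphi_u(s)=g_u(x)$. By (8),
$$|f_u(s)-\varphi_u(s)|\le C\ell_u(s+s^{-1})\,1\{s\notin[1/4,4]\}.$$
The Cauchy–Schwarz inequality and a chi-squared tail bound give
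$$|\mathbb Ef_u(s)-g_u(x)|\le C\ell_ue^{-cm}. \tag{9}$$

Suppress the indices $i,u$ and write
$$G_*=g_u(\Sigma),\quad H=\Sigma+u^{-2}I,\quad \bar G=\mathbb EG',\quad D=\bar G-G_*,$$
$$\xi=S-\Sigma,\quad \eta'=G'-\bar G,\quad \eta''=G''-\bar G.$$
Each of $\|G_*\|$, $\|\bar G\|$ and $\ell_u\|H\|$ is at most $C/(1+u^2)$, and $\|\eta'\|,\|\eta''\|\le C\ell_u$. The eigenvalues of $\bar G$ and $G_*$ lie within $C\ell_u$ of $g_u(1)$. Subtracting $g_u(1)I$ from both and comparing their spectral decompositions, using (9), gives
$$\|D\|\le C\ell_u(\|V-U\|+e^{-cm}). \tag{10}$$

Since $HG_*=u^{-2}I$, the integrand of (3) equals
$$\Sigma G_*+(G'-G_*)H(G''-G_*)+G'\xi G''.$$
Independence of the batches yields
$$R_i(V)=\frac2\pi\int_0^\infty DHD\,du\succeq0, \tag{11}$$
and (10) gives the stated bound on its norm.

The centered integrand is $Q_0+Q_1+Q_2$, where
$$\begin{aligned}
Q_0&=G_*\xi G_*,\\
Q_1&=\eta'HD+DH\eta''+D\xi\bar G+G_*\xi D,\\
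Q_2&=\eta'H\eta''+\eta'\xi\eta''+\eta'\xi\bar G+\bar G\xi\eta''.
\end{aligned}$$
For symmetric $A$ with $\|A\|_{\rm F}=1$, set $\Xi_{hi}(V,A)=(2/\pi)\int_0^\infty\langle A,Q_h\rangle\,du$ for $h=0,1,2$. The term $\Xi_{0i}$ does not depend on $V$.

For deterministic matrices $A_i$ and $q\ge2$, we have
$$\Big\|\sum_i\langle A_i,\eta_i'\rangle\Big\|_q\le C\ell_u\Big(\frac qm\sum_i\|A_i\|_{\rm F}^2\Big)^{1/2}, \tag{12}$$
$$\Big\|\sum_i\langle A_i,\xi_i\rangle\Big\|_q\le C\Big(\frac qm\sum_i\|A_i\|_{\rm F}^2\Big)^{1/2}+\frac{Cq}m\max_i\|A_i\|. \tag{13}$$
The second is the Hanson–Wright inequality. For the first, write $v_k^\top S'v_k=\|y_k\|^2$, where $y_k=b^{-1/2}Z^\top\Sigma^{1/2}v_k$ and $Z$ is a standard Gaussian $d\times b$ matrix. As $V$ is orthogonal, $\sum_k(v_k^\top A_iv_k)f_u(\|y_k\|^2)$ has Lipschitz constant at most $C\ell_u\|A_i\|_{\rm F}m^{-1/2}$ in $Z$.

For a deterministic matrix $M$, we have $\|\eta'M\|_{\rm F}^2=\sum_k(v_k^\top\eta'v_k)^2\|M^\top v_k\|^2$. Minkowski's inequality, (12) and the bound on $\|\eta'\|$ therefore give
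$$\big\|\,\|\eta'M\|_{\rm F}\big\|_q\le C\ell_u\min\{1,(q/m)^{1/2}\}\|M\|_{\rm F}. \tag{14}$$
The same bounds hold for $\eta''$.

Apply (12) conditionally to the first term of $Q_2$, and (13) conditionally to the other three. Then apply (14). Since $(x^{1/2}+x)\min(1,x^{1/2})\le2x$, each term contributes at most $C\ell_uq/m$. Thus
$$\|\Xi_{2i}(V,A)\|_q\le Cq/m. \tag{15}$$
Finally, (10), (12) and (13) give $\|\Xi_{0i}\|_2+\|\Xi_{1i}\|_2\le Cm^{-1/2}$. This proves the variance bound. □

*Proof of Theorem 3.* We keep the preceding notation and write $\bar R=n^{-1}\sum_iR_i$ and $\bar\Xi_h=n^{-1}\sum_i\Xi_{hi}$.

*Step 1: first-order fluctuations.* Let $A\in\mathcal A$. By (12) and (13),
$$\|\bar\Xi_1(V,A)\|_q\le C\int_0^\infty\frac1{1+u^2}\Big(\frac qN\cdot\frac1n\sum_i\|D_{iu}A\|_{\rm F}^2\Big)^{1/2}du+\frac{Cq}N.$$
Since $H\succeq I/2$ and $A^2\preceq A$, equation (11) gives
$$\int_0^\infty\frac1n\sum_i\|D_{iu}A\|_{\rm F}^2\,du\le\pi\langle A,\bar R(V)\rangle.$$
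The Cauchy–Schwarz inequality now yields
$$\|\bar\Xi_1(V,A)\|_q\le C\{q\langle A,\bar R(V)\rangle/N\}^{1/2}+Cq/N.$$
Take $q=Cd^2L$ and use Markov's inequality and a union bound. With probability at least $1-\alpha/4$,
$$|\bar\Xi_1(V,A)|\le\tfrac12\langle A,\bar R(V)\rangle+Cd^2L/N\qquad(V\in\mathcal V,\ A\in\mathcal A). \tag{16}$$

*Step 2: second-order fluctuations.* Let $\|V-W\|\le\delta$, and let $\Delta$ denote the difference between a quantity at $V$ and at $W$. The comparison used for (10) gives $\|\Delta\bar G\|\le C\ell_u\delta$.

Let $y_k,\tilde y_k$ correspond to $v_k,w_k$. The gradient in $Z$ of $f_u(\|y_k\|^2)-f_u(\|\tilde y_k\|^2)$ has norm at most $C\ell_um^{-1/2}(\delta+\|y_k-\tilde y_k\|)$. Since $\mathbb E\|y_k-\tilde y_k\|^2\le2\delta^2$, the Poincaré inequality bounds the variance of this difference by $C\ell_u^2\delta^2/m$.

Write $\eta'(V)=VE_VV^\top$, with $E_V$ diagonal. Then
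$$\Delta\eta'=(V-W)E_VV^\top+W(E_V-E_W)V^\top+WE_W(V-W)^\top.$$
The argument for (14), applied to each summand, gives
$$\mathbb E\|(\Delta\eta')A\|_{\rm F}^2\le C\ell_u^2\delta^2/m. \tag{17}$$

Expand $\Delta Q_2$ into eight products, each with one outer factor differenced. For the two products containing $H$, apply (12) conditionally to the undifferenced factor, and then (17). For the six containing $\xi$, apply (13) conditionally. Then use (17) if the differenced factor is $\eta'$ or $\eta''$, and use (14) with the bound on $\|\Delta\bar G\|$ otherwise. The inner product of each product with $A$ has $L^2$ norm at most $C\ell_u\delta/m$. Hence $\|\Delta\Xi_{2i}\|_2\le C\delta/m$.

Together with (15), this gives, for $k\ge2$,
$$\mathbb E|\Delta\Xi_{2i}|^k\le\|\Delta\Xi_{2i}\|_2\,\|\Delta\Xi_{2i}\|_{2k-2}^{k-1}\le\delta\,k!\,(C/m)^k.$$
By Bernstein's inequality, with probability at least $1-2e^{-q}$,
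$$|\Delta\bar\Xi_2|\le\frac Cm\{(\delta q/n)^{1/2}+q/n\}.$$
By (15), the same bound with $\delta=1$ holds for $\bar\Xi_2$ itself.

Link each element of $\mathcal V_j$ to an element of $\mathcal V_{j-1}$ within distance $2^{2-j}$. Apply these bounds to all links at level $j$, to the elements of $\mathcal V_0$ at level zero, and to all $A\in\mathcal A$, with $q=Cd^2(j+1)$. Summing over $j\le J$ shows that, with probability at least $1-\alpha/4$,
$$\max_{V\in\mathcal V,\,A\in\mathcal A}|\bar\Xi_2(V,A)|\le Ce_0,\qquad e_0=\frac d{mn^{1/2}}+\frac{d^2L^2}N. \tag{18}$$

*Step 3: the selected basis.* Take $V_0\in\mathcal V$ with $\|V_0-U\|\le1/(Nd)$. For large $C_0$, Proposition 2 gives $\|\bar R(V_0)\|_{\rm F}\le C/N\le Ce_0$.

Both $n^{-1}\sum_i\Sigma_i^{1/2}$ and $\bar\Xi_0$ cancel from the differences in (4). On the events (16) and (18), for all $W\in\mathcal V$ and $A\in\mathcal A$,
$$\langle A,\bar T(W)-\bar T(V_0)\rangle\ge\tfrac12\langle A,\bar R(W)\rangle-Ce_0\ge-Ce_0. \tag{19}$$
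The criterion in (4) is therefore at most $Ce_0$ at $V_0$, and hence at $\widehat V$. Taking $W=\widehat V$ in (19) gives $\langle A,\bar R(\widehat V)\rangle\le Ce_0$ for all $A\in\mathcal A$. Since $\bar R(\widehat V)\succeq0$, the definition of $\mathcal A$ gives
$$\|\bar R(\widehat V)\|_{\rm F}\le2\max_{A\in\mathcal A}\langle A,\bar R(\widehat V)\rangle\le Ce_0. \tag{20}$$

*Step 4: the test.* Condition on the first three batches, suppose that (20) holds, and write $R_i=R_i(\widehat V)$. The statistic $\widehat F$ is the inner product of two independent, identically distributed vectors of dimension $pd^2$. Their mean $\mu$ has components $\sum_iz_{is}(\Sigma_i^{1/2}+R_i)$. As $\langle R_i,R_j\rangle\ge0$, condition (1) gives
$$\sum_s\Big\|\sum_iz_{is}R_i\Big\|_{\rm F}^2=\sum_{i,j}z_i^\top z_j\langle R_i,R_j\rangle\le Kn\|\bar R(\widehat V)\|_{\rm F}^2\le C\rho_0.$$
Thus $F_*/2-C\rho_0\le\|\mu\|^2\le2F_*+C\rho_0$.

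By Proposition 2 and $\sum_iz_iz_i^\top=I_p$, the covariance matrix $\Omega$ of either vector satisfies $\|\Omega\|\le C/m$. Consequently $\mathbb E\widehat F=\|\mu\|^2$ and
$$\operatorname{Var}\widehat F=\operatorname{trace}(\Omega^2)+2\mu^\top\Omega\mu\le C(pd^2/m^2+\|\mu\|^2/m). \tag{21}$$
By Chebyshev's inequality, $|\widehat F-\|\mu\|^2|\le\|\mu\|^2/2+Cd/m$ with conditional probability at least $1-\alpha/2$. This proves the theorem. □

For Remark 2, form the same product statistic from two halves of the cells. In the Euclidean problem, use the sample covariance matrices. They are unbiased, and (21) holds by (13). When $U$ is known, use the vectors $\{\widehat h_i(u_k)\}_{k\le d}$. They are unbiased for the square roots of the eigenvalues and have independent coordinates of variance at most $C/m$. Hence (21) holds with $pd$ in place of $pd^2$.

*Proof of Theorem 4.* Let $h_i(v)=\mathbb E\widehat h_i(v)=\|\Sigma_i^{1/2}v\|$. For fixed $|w_i|\le1$, symmetrization and the contraction inequality (Boucheron et al., 2013, Ch. 11) give
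$$\mathbb E\sup_{\|v\|=1}\Big|\frac1n\sum_iw_i\{\widehat h_i(v)-h_i(v)\}\Big|\le\frac CN\,\mathbb E\Big\|\sum_{i,j}\zeta_{ij}Y_{ij}\Big\|\le C(d/N)^{1/2},$$
where the $\zeta_{ij}$ are independent signs. With probability at least $1-\alpha$, the supremum is therefore at most $\delta=C(d/N)^{1/2}$ for the weights $w_i=1$ and for each of the weights $w_i=(n/K)^{1/2}z_{is}$.

Since $\sum_kh_i(u_k)=\operatorname{trace}\Sigma_i^{1/2}$, the definition of $\tilde V$ gives, on this event,
$$\sum_{i,k}\{h_i(\tilde v_k)-\tilde v_k^\top\Sigma_i^{1/2}\tilde v_k\}\le2nd\delta.$$
Every summand is nonnegative. With $M_i=\sum_kh_i(\tilde v_k)\tilde v_k\tilde v_k^\top$, it follows that
$$\sum_i\|M_i-\Sigma_i^{1/2}\|_{\rm F}^2=2\sum_{i,k}h_i(\tilde v_k)\{h_i(\tilde v_k)-\tilde v_k^\top\Sigma_i^{1/2}\tilde v_k\}\le6nd\delta.$$
The triangle inequality and Bessel's inequality now yield
$$|\tilde F^{1/2}-F_*^{1/2}|\le(pKnd)^{1/2}\delta+(6nd\delta)^{1/2}.$$
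Since $N\ge d$, this proves the first assertion. Thresholding $\tilde F$ gives the second. □
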